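# Variable Clamping beyond Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Clamping tightens an upper bound on the partition function by splitting the configurations into cases and bounding each case separately. The known guarantees for Perturb-and-MAP fix one variable at a time, so they apply only when the cases form a decision tree. We ask which case distinctions can never worsen the bound, and answer the question completely for binary models. For Perturb-and-MAP, as for L-FIELD, they are exactly the partitions into subcubes, fractional ones included, whether or not a tree generates them. The guarantee holds for arbitrary energies and extends to multi-label models and to all Weibull and Fréchet variants of the bound. Subcube partitions can be exact on models where superpolynomially larger trees still have a large error. Our proof also gives the sharp constant in the Sudakov minoration for logistic and exponential processes on sets that are separated in the maximum norm.

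## 1 Introduction

We study distributions $P(\mathbf x)=e^{-F(\mathbf x)}/\mathcal Z(F)$ on $\Omega=\{0,\dots,L-1\}^n$, where the *energy* $F\colon\Omega\to\mathbb R\cup\{+\infty\}$ is arbitrary and $\mathcal Z(F)>0$ is the *partition function*. The model is *binary* if $L=2$, and a binary model is *log-supermodular* if $F$ is submodular. For $A\subseteq\Omega$ we write $\mathcal Z(F,A)=\sum_{\mathbf x\in A}e^{-F(\mathbf x)}$. A *subcube* is a set obtained by fixing some variables and leaving the others free.

Two upper bounds on $\mathcal Z$ rest on optimization. L-FIELD, due to Djolonga and Krause [1, 2], dominates the model by a factorized one. Perturb-and-MAP [3, 4] averages the optima of randomly perturbed energies. For counting problems it goes back to Barvinok and Samorodnitsky [5]. Shpakova and Bach [6] showed that it is the tighter of the two.

Weller and Jebara [7] and Weller and Domke [8] studied how variational approximations improve when a variable is *clamped*, that is, when each of its values is treated separately and the results are added. Zhao, Djolonga, Tschiatschek and Krause [9] proved that a clamp never worsens L-FIELD or binary Perturb-and-MAP. An inequality of this kind also underlies the sampler of Hazan, Maji and Jaakkola [10]. The most general such result for Perturb-and-MAP that we know is by Balog et al. [11], and covers multi-label models and a one-parameter family of bounds. Applied repeatedly, these results justify any *clamping tree*, meaning a decision tree whose leaves are bounded separately.

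There are many other ways to divide $\Omega$. One can branch on a cardinality constraint, as has been done for mean field [12]. One can also use subcubes that no tree produces, such as the well-known partition

$$
\{0,1\}^3=000\ \sqcup\ 111\ \sqcup\ 01{*}\ \sqcup\ {*}01\ \sqcup\ 1{*}0. \tag{1}
$$

Every variable is free in some part of (1), so none can be clamped first. Such partitions are familiar in query and proof complexity [13, 14, 15].

We call a finite family of nonempty sets $A_k$ with weights $\lambda_k>0$ a *split* if $\sum_k\lambda_k\mathbf 1_{A_k}=1$, and a *packing* if $\sum_k\lambda_k\mathbf 1_{A_k}\le1$. Given upper bounds $\widehat{\mathcal Z}(F,A)\ge\mathcal Z(F,A)$, every split gives an upper bound $\sum_k\lambda_k\widehat{\mathcal Z}(F,A_k)$ on $\mathcal Z(F)$. The split is *safe* if this sum is at most $\widehat{\mathcal Z}(F):=\widehat{\mathcal Z}(F,\Omega)$ for every $F$. In this paper we determine the safe splits of binary models for both methods (§2, §3), and show that they can be much more economical than trees (§4).

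## 2 Splitting with L-FIELD

The answer for L-FIELD is easy, and it shows where the difficulty with Perturb-and-MAP lies. Call $w\colon\Omega\to[0,\infty)$ a *product* if $w(\mathbf x)=\prod_iw_i(x_i)$. The Rényi divergence formulation of L-FIELD [2] extends to any set $A$ as

$$
\widehat{\mathcal Z}_U(F,A)=\min\Big\{\sum_{\mathbf x\in\Omega}w(\mathbf x)\ :\ w\text{ is a product and }w\ge e^{-F}\mathbf 1_A\Big\}.
$$

For submodular $F$ and a subcube $A$, this is the clamped bound of [9]. Products form a closed cone, so the minimum is attained, and the bound is exact precisely when $e^{-F}\mathbf 1_A$ is a product.

**Theorem 2.1.** *A split of $\{0,1\}^n$ is safe for L-FIELD if and only if all of its sets are subcubes.*

To see this, let $w$ be optimal for $\Omega$. For a subcube $C$, the function $w\mathbf 1_C$ is a product, so $\widehat{\mathcal Z}_U(F,C)\le\sum_{\mathbf x\in C}w(\mathbf x)$. Summing over the split proves safety. Conversely, the bound is exact for $F=0$, so a safe split must then be exact on each of its sets. Each $\mathbf 1_{A_k}$ is therefore a product, which makes $A_k$ a subcube.

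**Single clamps do not suffice.** This argument uses one certificate $w$ that serves all subcubes at once. Monotonicity under single clamps is strictly weaker. Take $F=0$ on $\{0,1\}^3$ and define an upper bound $U$ on subcubes as follows. Let $U(\Omega)=10$. For a proper subcube $C$, let $U(C)=|C|+1$ if $C$ contains one of the three edges in (1), and $U(C)=|C|$ otherwise. Each facet contains exactly one of these edges, so no clamp of any subcube increases the bound. Yet the values on (1) add up to $11$.

## 3 Splitting with Perturb-and-MAP

Let $\gamma_i(b)$, for each variable $i$ and label $b$, be independent copies of a standard Gumbel variable $\gamma$. For $p<1$ put $\mathbb E_pX=\frac1p\log\mathbb Ee^{pX}$, with $\mathbb E_0=\mathbb E$, and define

$$
\log\widehat{\mathcal Z}_p(F,A)=\mathbb E_p\Big[\max_{\mathbf x\in A}\Big\{\sum_{i=1}^n\gamma_i(x_i)-F(\mathbf x)\Big\}\Big]-n\,\mathbb E_p\gamma .
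$$

The case $p=0$ is the usual bound, which for binary models is the logistic bound of [9]. The cases $p<0$ and $0<p<1$ are the Weibull and Fréchet bounds of [11]. On a subcube, the noise of the fixed variables cancels and we recover the bound of the clamped model. Since $\widehat{\mathcal Z}_p$ is monotone in $e^{-F}$ and exact on products, we have $\widehat{\mathcal Z}_p\le\widehat{\mathcal Z}_U$.

Our main result needs no assumption on the energy or the number of labels.

**Theorem 3.1.** *For every energy $F$, every $p<1$ and every packing $(C_k,\lambda_k)$ by subcubes,*

$$
\sum_k\lambda_k\,\widehat{\mathcal Z}_p(F,C_k)\le\widehat{\mathcal Z}_p(F).
$$

The proofs in [9, 10, 11] integrate out the noise of a variable that is fixed in every case, and in (1) there is no such variable. We instead integrate out a small fraction of the noise of every variable. What remains is a rescaled instance of the same problem. The rescaling costs an entropy term, each variable contributes a gain, and a Kraft-type inequality shows that the gains cover the cost. The proofs of this and all remaining theorems are in the appendix.

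**Theorem 3.2.** *For every $p<1$, a split of $\{0,1\}^n$ is safe for $\widehat{\mathcal Z}_p$ if and only if all of its sets are subcubes. Any other split strictly worsens the bound for $F=0$.*

**A certificate.** Theorem 3.1 supplies an analogue of the function $w$ from §2.

**Corollary 3.3.** *For every $F$ and $p<1$ there is a probability distribution $Q$ on $\Omega$ such that $\widehat{\mathcal Z}_p(F,C)\le Q(C)\,\widehat{\mathcal Z}_p(F)$ for all subcubes $C$ simultaneously.*

Indeed, the linear program that maximizes $\sum_C\lambda_C\widehat{\mathcal Z}_p(F,C)$ over packings has value $\widehat{\mathcal Z}_p(F)$, and $Q$ is a normalized optimal solution of its dual.

**Separated sets.** The method also applies when the configurations are arbitrary points of $\mathbb R^n$.

**Theorem 3.4.** *Let $K\subset\mathbb R^n$ be finite and nonempty, with $\|\mathbf s-\mathbf t\|_\infty\ge1$ for all distinct $\mathbf s,\mathbf t\in K$. If $\mathbf z$ has independent standard logistic coordinates, then for all $\theta\in\mathbb R^K$,*

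$$
\mathbb E\max_{\mathbf t\in K}\{\mathbf z^T\mathbf t+\theta_{\mathbf t}\}\ge\log\sum_{\mathbf t\in K}e^{\theta_{\mathbf t}}.
$$

*If $\boldsymbol\eta$ has independent coordinates with density $\frac12e^{-|x|}$, then $\mathbb E\max_{\mathbf t\in K}\boldsymbol\eta^T\mathbf t\ge\frac12\log_2|K|$. Both inequalities are equalities for $K=\{0,1\}^n$ and $\theta=0$.*

The Sudakov minorations of Talagrand [16] and Latała [17] give a lower bound $c\log|K|$ for some absolute constant $c$. Barvinok and Samorodnitsky [5] found the sharp constants for $K\subseteq\{0,1\}^n$. Theorem 3.4 shows that the same constants hold for all separated sets, including those that no coordinate divides into two parts at distance one.

## 4 Examples

We now show that the splits allowed by Theorem 3.1 can outperform every clamping tree of comparable size, however its variables are selected. The *error* of a tree is the sum of the bounds at its leaves divided by $\mathcal Z(F)$.

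– *Higher-order Potts models.* Divide $n$ binary variables into blocks of four, and let $F$ be $\log2$ times the number of blocks that are not constant. This is a log-supermodular model built from $P^n$ potentials [18].

**Theorem 4.1.** *This model has a partition into $5^{n/4}$ subcubes on which $\widehat{\mathcal Z}_U$ and all $\widehat{\mathcal Z}_p$ are exact. For each of these bounds, every clamping tree with at most $5.7^{n/4}$ leaves has error $e^{\Omega(n)}$.*

– *General energies.* Without submodularity the gap can be superpolynomial. We obtain this from a query separation of Kothari [14], by adding variables that turn a single unresolved leaf into a large error.

**Theorem 4.2.** *There is a sequence of binary models, with $m,n\to\infty$, that have partitions into at most $m$ subcubes on which $\widehat{\mathcal Z}_U$ and $\widehat{\mathcal Z}_0$ are exact, while for both bounds every clamping tree with fewer than $m^{(\log m)^{1-o(1)}}$ leaves has error $e^{\Omega(\sqrt n)}$.*

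The gap between partitions and trees is at most quasi-polynomial, because every subcube partition is refined by a tree of quasi-polynomial size [15].

## 5 Conclusion

In binary models, a split is safe for Perturb-and-MAP or L-FIELD exactly when it consists of subcubes, and no tree is needed. With three or more labels one can also restrict variables to subsets of their labels. We do not know whether all splits of that kind are safe for Perturb-and-MAP.

## 6 Appendix

We write $H$ for entropy and $\mathrm{KL}$ for relative entropy. The operator $\mathbb E_p$ is monotone, is additive over independent summands, and obeys the tower rule. For a probability vector $\pi$ on a finite set and a temperature $T>0$, define

$$
\Phi_T^\pi(y)=T\log\sum_k\pi_ke^{y_k/T}.
$$

This lies between $\langle\pi,y\rangle$ and $\max_ky_k$. If $\pi$ has full support and $\rho_k\propto\pi_ke^{y_k/T}$, then direct calculation gives, for all vectors $u$ and probability vectors $\sigma$,

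$$
\Phi_T^\pi(y+u)=\Phi_T^\pi(y)+\Phi_T^\rho(u), \tag{2}
$$

$$
\Phi_T^\pi(y)=\langle\sigma,y\rangle-T\,\mathrm{KL}(\sigma\|\pi)+T\,\mathrm{KL}(\sigma\|\rho). \tag{3}
$$

We also use the reverse Minkowski inequality $\|\sum_kW_k\|_r\ge\sum_k\|W_k\|_r$ for positive random variables and $r<1$, where $\|W\|_0=e^{\mathbb E\log W}$. Equality requires the $W_k$ to be almost surely proportional. Since $\mathbb E_p[T\log W]=T\log\|W\|_{pT}$, it gives for any random vector $U$ with finite $\mathbb E_pU_k$

$$
\mathbb E_p\,\Phi_T^\pi(U)\ \ge\ \Phi_T^\pi\big((\mathbb E_pU_k)_k\big)\ \ge\ \sum_k\pi_k\,\mathbb E_pU_k\qquad\text{if }pT<1. \tag{4}
$$

### 6.1 Proof of Theorem 3.1

We prove a more general statement, in which each case may depend on the noise of its free variables in any way. Write $C_k=\{\mathbf x:x_i=a_{k,i}\text{ for all }i\in V_k\}$ for $k\in K$, and $\gamma_i=(\gamma_i(b))_b$.

**Theorem 6.1.** *Let $(C_k,\lambda_k)_{k\in K}$ be a packing by subcubes and let $p<1$. Let*

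$$
X_k=\sum_{i\in V_k}\gamma_i(a_{k,i})+N_k, \tag{5}
$$

*where $N_k$ is a real measurable function of $(\gamma_i)_{i\notin V_k}$ with $\mathbb E_pN_k$ finite. Then*

$$
\mathbb E_p\max_kX_k\ge\log\sum_k\lambda_ke^{\mathbb E_pX_k}.
$$

To deduce Theorem 3.1, discard the subcubes on which $F\equiv+\infty$, and let $X_k$ be the perturbed maximum over $C_k$. It has the form (5), and $\max_kX_k$ is at most the perturbed maximum over $\Omega$.

For the proof, let $\alpha=1-\varepsilon$ with $0<\varepsilon\le\frac12$. Let $S$ be a positive stable variable with $\mathbb Ee^{-tS}=e^{-t^\alpha}$, and put $\xi=\alpha\log S$. For an independent standard Gumbel variable $\gamma'$,

$$
\xi+\alpha\gamma'\overset{d}{=}\gamma, \tag{6}
$$

because $\Pr(\xi+\alpha\gamma'\le x)=\mathbb E\exp(-Se^{-x/\alpha})=\exp(-e^{-x})$. This decomposition is classical in the theory of nested logit models [19]. The first lemma measures what the small part $\xi$ gains on one variable.

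**Lemma 6.2.** *Fix a compact interval $I\subset(-\infty,1)$ and a constant $B\ge0$. Let $\boldsymbol\xi=(\xi(b))_b$ consist of $L$ independent copies of $\xi$. There is $\delta=\delta(\varepsilon)\ge0$ with $\delta=o(\varepsilon)$ such that*

$$
\mathbb E_p\,\Phi_T^q(\boldsymbol\xi)\ge\mathbb E_p\xi+\varepsilon H(q)-\delta
$$

*for all $p\in I$, all $T\in[\alpha,\alpha+B\varepsilon]$ and all probability vectors $q$ on the labels.*

*Proof.* By stability, $\sum_bq_bS_b$ has the law of $(\sum_bq_b^\alpha)^{1/\alpha}S$. At $T=\alpha$, Jensen's inequality therefore gives

$$
\mathbb E_p\Phi_\alpha^q(\boldsymbol\xi)-\mathbb E_p\xi=\log\sum_bq_b^{1-\varepsilon}\ge\varepsilon H(q).
$$

The interval of temperatures has length $B\varepsilon$, so it remains to show that the derivative in $T$ tends to zero uniformly as $\varepsilon\to0$.

Let $R=\max_b|\xi(b)|$ and $q^*_b\propto q_be^{\xi(b)/T}$. Then $\partial_T\Phi^q_T(\boldsymbol\xi)=(\Phi^q_T(\boldsymbol\xi)-\langle q^*,\boldsymbol\xi\rangle)/T$, which is at most $2R/T\le4R$ in absolute value. Hence

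$$
\big|\partial_T\,\mathbb E_p\Phi_T^q(\boldsymbol\xi)\big|\le\frac{4\,\mathbb E\big[R\max_be^{p\xi(b)}\big]}{\mathbb E\big[\min_be^{p\xi(b)}\big]}.
$$

By (6), $\mathbb Ee^{s\xi}=\Gamma(1-s)/\Gamma(1-\alpha s)$ for $s<1$. This tends to $1$ uniformly on compact subsets of $(-\infty,1)$, so all moments of $R$ tend to zero. Choose $r>1$ with $r\max I<1$. Then $\max_be^{p\xi(b)}$ has bounded $r$-th moment, uniformly in $p\in I$, and Hölder's inequality shows that the numerator tends to zero uniformly. The denominator is at least $e^{-|p|}\Pr(R\le1)$, which stays bounded away from zero. □

The second lemma shows that the gains of different variables add up. Revealing one variable changes the weights seen by the next, and we pay for this by raising the temperature slightly.

**Lemma 6.3.** *Let $h_1,\dots,h_n$ be continuous functions on the probability simplex of $K$, and let $\kappa>0$. There is $c>0$ such that the following holds whenever $c\varepsilon\le\alpha$. Let $\omega_1,\dots,\omega_n$ be independent, and let $u^i\in\mathbb R^K$ be a function of $\omega_i,\dots,\omega_n$. Suppose that for all $i$, all probability vectors $\rho$ and all $T\in[\alpha,\alpha+nc\varepsilon]$,*

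$$
\mathbb E_p\big[\Phi_T^\rho(u^i)\mid\omega_{i+1},\dots,\omega_n\big]\ge\varepsilon h_i(\rho)-\delta. \tag{7}
$$

*Then for every $y\in\mathbb R^K$ and every $\pi$ with full support,*

$$
\mathbb E_p\,\Phi_\alpha^\pi\Big(y+\sum_iu^i\Big)\ge\langle\pi,y\rangle+\varepsilon\sum_ih_i(\pi)-n(\delta+2\kappa\varepsilon).
$$

*Proof.* By uniform continuity and Pinsker's inequality, there is $c$ with $|h_i(\sigma)-h_i(\sigma')|\le\kappa+c\,\mathrm{KL}(\sigma\|\sigma')$ for all $i,\sigma,\sigma'$. Put $T_i=\alpha+ic\varepsilon$ and $v^i=y+\sum_{j>i}u^j$.

Fix $i\ge1$ and condition on $\omega_{i+1},\dots,\omega_n$, which determines $v^i$. Let $\rho\propto\pi e^{v^i/T_{i-1}}$ and $\sigma\propto\pi e^{v^i/T_i}$. By the choice of $c$,

$$
h_i(\rho)\ge h_i(\pi)-2\kappa-c\,\mathrm{KL}(\sigma\|\rho)-c\,\mathrm{KL}(\sigma\|\pi).
$$

Using (2) and (7), then (3), and finally $T_{i-1}\ge c\varepsilon$ together with (3) at temperature $T_i$, we obtain

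$$
\begin{aligned}
\mathbb E_p\big[\Phi^\pi_{T_{i-1}}(v^{i-1})\mid\omega_{i+1},\dots,\omega_n\big]
&\ge\Phi^\pi_{T_{i-1}}(v^i)+\varepsilon h_i(\rho)-\delta\\
&\ge\langle\sigma,v^i\rangle-T_i\,\mathrm{KL}(\sigma\|\pi)+(T_{i-1}-c\varepsilon)\,\mathrm{KL}(\sigma\|\rho)+\varepsilon h_i(\pi)-2\kappa\varepsilon-\delta\\
&\ge\Phi^\pi_{T_i}(v^i)+\varepsilon h_i(\pi)-2\kappa\varepsilon-\delta.
\end{aligned}
$$

Apply this for $i=1,\dots,n$ with the tower rule, and finish with $\Phi^\pi_{T_n}(y)\ge\langle\pi,y\rangle$. □

*Proof of Theorem 6.1.* We may assume that the $N_k$ are bounded. Indeed, the truncation $N_k'$ of $N_k$ to $[-M,M]$ satisfies $|N_k'|\le|N_k|$ and $e^{pN_k'}\le1+e^{pN_k}$. Also $e^{p\max_kX_k}\le\sum_ke^{pX_k}$ for either sign of $p$. Both sides therefore converge as $M\to\infty$, by dominated convergence.

Fix the packing and a compact interval $I\subset(-\infty,1)$ containing $0$. Define the largest possible violation

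$$
\Delta=\sup\Big\{\log\sum_k\lambda_ke^{\mathbb E_pX_k}-\mathbb E_p\max_kX_k\Big\},
$$

where the supremum is over $p\in I$ and all $X$ of the form (5) with bounded $N_k$. It is finite, since $\Delta\le\log\sum_k\lambda_k$. We must show that $\Delta\le0$.

Take any such $p$ and $X$, and put $\theta_k=\mathbb E_pX_k$. After adding a common constant to all $N_k$, we may assume that $\pi_k=\lambda_ke^{\theta_k}$ is a probability vector. The violation is then $-\mathbb E_p\max_kX_k$.

**Rescaling.** By (6), write $\gamma_i=\xi_i+\alpha\gamma_i'$ with all entries independent. For $0\le i\le n$ let

$$
Y^i_k=\mathbb E_p[X_k\mid\xi_{i+1},\dots,\xi_n],
$$

and put $u^i=Y^{i-1}-Y^i$. Then $Y^0=\theta+\sum_iu^i$.

For fixed $\xi_1,\dots,\xi_n$, the vector $X/\alpha$ has the form (5) in the noise $\gamma'$, again with bounded remainders. Moreover $\mathbb E_pW=\alpha\,\mathbb E_{\alpha p}[W/\alpha]$ and $\alpha p\in I$. The definition of $\Delta$ thus gives

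$$
\mathbb E_p\big[\max_kX_k\mid\xi_1,\dots,\xi_n\big]\ge\alpha\log\sum_k\lambda_ke^{Y^0_k/\alpha}-\alpha\Delta=\Phi_\alpha^\pi\Big(\varepsilon\theta+\sum_iu^i\Big)-\alpha\Delta. \tag{8}
$$

**The gain of one variable.** For a probability vector $\rho$ on $K$, let $m_i(\rho)$ be the mass of $\{k:i\in V_k\}$. Let $q_i^\rho$ be the law of $a_{k,i}$ conditioned on this set, chosen arbitrarily if $m_i(\rho)=0$. Define

$$
h_i(\rho)=m_i(\rho)\,H(q_i^\rho).
$$

This function is continuous and depends only on the packing. Fix $\kappa>0$, take $c$ from Lemma 6.3, and take $\delta$ from Lemma 6.2 with $B=nc$. Let $\varepsilon$ be small enough that $c\varepsilon\le\alpha$ and $(\alpha+B\varepsilon)\max I<1$.

We check (7) with $\omega_i=\xi_i$. Condition on $\xi_{i+1},\dots,\xi_n$. The tower rule gives $\mathbb E_pu_k^i=0$ for every $k$. If $i\in V_k$, then (5) gives more precisely $u^i_k=\xi_i(a_{k,i})-\mathbb E_p\xi$. Hence

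$$
\Phi_T^\rho(u^i)=T\log\Big(m_i(\rho)\,e^{W/T}+\sum_{k:\,i\notin V_k}\rho_ke^{u^i_k/T}\Big),\qquad W=\Phi_T^{q_i^\rho}(\xi_i)-\mathbb E_p\xi.
$$

By (4) and Lemma 6.2, $\mathbb E_p\Phi_T^\rho(u^i)\ge m_i(\rho)\,\mathbb E_pW\ge\varepsilon h_i(\rho)-\delta$. This is (7).

**The gains cover the cost.** This step is the counting argument behind Kraft's inequality and Hansel's lemma [20]. Let $q$ be the product of the distributions $q_i^\pi$, so that $q(C_k)=\prod_{i\in V_k}q_i^\pi(a_{k,i})$. Exchanging sums gives $\sum_ih_i(\pi)=-\sum_k\pi_k\log q(C_k)$. The packing condition gives $\sum_k\lambda_kq(C_k)\le1$. By Jensen's inequality,

$$
\langle\pi,\theta\rangle+\sum_ih_i(\pi)=\sum_k\pi_k\log\frac{\pi_k}{\lambda_kq(C_k)}\ge-\log\sum_k\lambda_kq(C_k)\ge0. \tag{9}
$$

**Combining the estimates.** Apply $\mathbb E_p$ to (8), and use Lemma 6.3 with $y=\varepsilon\theta$ together with (9). We get

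$$
-\mathbb E_p\max_kX_k\le\alpha\Delta+n(\delta+2\kappa\varepsilon).
$$

The right side does not depend on $p$ or $X$. Taking the supremum and rearranging gives $\Delta\le n(\delta/\varepsilon+2\kappa)$. Let $\varepsilon\to0$ and then $\kappa\to0$. □

### 6.2 Proof of Theorem 3.2

**Lemma 6.4.** *For binary models, $\widehat{\mathcal Z}_p(F)\ge\mathcal Z(F)$, with equality if and only if $e^{-F}$ is a product.*

*Proof.* The inequality is Theorem 3.1 for the partition into points. Recall that $\max_b\{\gamma_i(b)+y_b\}$ has the law of $\gamma+\log\sum_be^{y_b}$. For a product, the perturbed maximum is a sum of independent maxima of this kind, so the bound is exact.

Conversely, suppose that the bound is exact. Fix $i$ and let $M_b=\max_{\mathbf x:\,x_i=b}\{\sum_{j\ne i}\gamma_j(x_j)-F(\mathbf x)\}$. Integrating out $\gamma_i$ gives

$$
e^{(n-1)\mathbb E_p\gamma}\,\widehat{\mathcal Z}_p(F)=\|e^{M_0}+e^{M_1}\|_p\ge\|e^{M_0}\|_p+\|e^{M_1}\|_p\ge e^{(n-1)\mathbb E_p\gamma}\,\mathcal Z(F).
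$$

Equality forces $e^{M_0}$ and $e^{M_1}$ to be proportional, with one of them possibly zero. This holds almost surely, and hence for all values of the noise by continuity.

Given an assignment $\mathbf y$ of the other variables, set $\gamma_j(y_j)=0$ and let $\gamma_j(1-y_j)\to-\infty$. Then $e^{M_b}\to e^{-F(b,\mathbf y)}$. So the two slices of $e^{-F}$ are proportional, and $x_i$ is independent of the other variables under $P$. As this holds for all $i$, $e^{-F}$ is a product. □

Splits into subcubes are safe by Theorem 3.1. Now take any split and let $F=0$. Applying the lemma to the energy that is $0$ on $A_k$ and $+\infty$ elsewhere gives $\widehat{\mathcal Z}_p(0,A_k)\ge|A_k|$, strictly unless $A_k$ is a subcube. Since $\sum_k\lambda_k|A_k|=2^n=\widehat{\mathcal Z}_p(0)$, the theorem follows. □

### 6.3 Proof of Theorem 3.4

We use Körner's graph entropy. For a graph $G$ on $K$, it is $H(G,\rho)=\min I(\mathbf t;J)$, the least mutual information between a vertex $\mathbf t\sim\rho$ and a random independent set $J$ containing it. We need three known facts.

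1. $H(G,\rho)$ is continuous in $\rho$ [21].
2. It is subadditive under unions of edge sets, and equals $H(\rho)$ for the complete graph [21].
3. If $G$ is perfect, then $H(G,\rho)+H(\overline G,\rho)=H(\rho)$ [22].

Let $G_i$ join $\mathbf s$ and $\mathbf t$ when $|s_i-t_i|\ge1$. This is a comparability graph, hence perfect. Put $h_i(\rho)=H(G_i,\rho)$. The union of the $G_i$ is complete, so

$$
\sum_ih_i(\pi)\ge H(\pi). \tag{10}
$$

We repeat the proof of Theorem 6.1 with $I=\{0\}$, all weights equal to $1$, and

$$
X_{\mathbf t}=\theta_{\mathbf t}+\sum_it_i\big(\gamma_i(1)-\gamma_i(0)\big).
$$

The differences $\gamma_i(1)-\gamma_i(0)$ are standard logistic. Now $\Delta\le\log|K|$ is the supremum of the violation over $\theta\in\mathbb R^K$. For fixed $\xi_1,\dots,\xi_n$, the vector $X/\alpha$ has the same form in $\gamma'$. So (8) holds with $u^i_{\mathbf t}=t_i\zeta_i$, where $\zeta_i=\xi_i(1)-\xi_i(0)$. Since $\langle\pi,\theta\rangle=-H(\pi)$, inequality (10) replaces (9). It remains to prove (7), which we do with $|K|\delta$ in place of $\delta$:

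$$
\mathbb E\,\Phi_T^\rho(u^i)\ge\varepsilon h_i(\rho)-|K|\delta. \tag{11}
$$

By fact 3, there is a random clique $J$ of $G_i$ containing $\mathbf t\sim\rho$ such that $h_i(\rho)=H(\mathbf t\mid J)$. Since $\Phi_T^\rho$ is concave in $\rho$, it suffices to prove the lower bound $\varepsilon H(\rho)-|K|\delta$ when $\rho$ is supported on a clique.

List the $i$-th coordinates of the clique as $v_1<\dots<v_r$. Consecutive values differ by at least $1$, so

$$
v_j=\sum_{l=0}^{r-1}g_l(j),\qquad g_0(j)=v_j-(j-1),\qquad g_l(j)=\mathbf 1[j>l]\quad(l\ge1),
$$

where every $g_l$ is nondecreasing. For fixed $\zeta_i$, the positive functions $e^{\zeta_ig_l/T}$ are all monotone in the same direction. Chebyshev's association inequality gives

$$
\Phi_T^\rho(u^i)\ge\sum_{l=0}^{r-1}\Phi_T^\rho(\zeta_ig_l).
$$

The term $l=0$ is at least $\zeta_i\langle\rho,g_0\rangle$, which has mean zero. For $l\ge1$, let $q_l$ be the law of $g_l$ under $\rho$. The $l$-th term equals $\Phi_T^{q_l}(\xi_i)-\xi_i(0)$, whose mean is at least $\varepsilon H(q_l)-\delta$ by Lemma 6.2. The values $g_1(j),\dots,g_{r-1}(j)$ determine $j$, so $\sum_lH(q_l)\ge H(\rho)$. This proves (11) and with it the logistic inequality.

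For the exponential case put $\beta=2\log2$. The function $a\mapsto\mathbb E(z_1-a)_+=\log(1+e^{-a})$ is log-concave, being the tail integral of the log-concave function $1/(1+e^a)$. Bounding its logarithm by the tangent at $0$ gives, for $a\ge0$,

$$
\mathbb E(z_1-a)_+\le\tfrac\beta2e^{-a/\beta}=\mathbb E(\beta\eta_1-a)_+.
$$

Both variables are symmetric, so $\beta\eta_1$ dominates $z_1$ in the convex order. Replacing one coordinate at a time yields $\beta\,\mathbb E\max_{\mathbf t}\boldsymbol\eta^T\mathbf t\ge\log|K|$. The equality cases follow from $\mathbb E(z_1)_+=\log2$ and $\mathbb E(\eta_1)_+=\frac12$. □

### 6.4 Proof of Theorem 4.1

Let $F_1$ be the energy of one block. It is modular on a subcube exactly when two of the fixed values differ or at least three variables are fixed. By Lemma 6.4 and §2, these are the subcubes on which the bounds are exact. Applying (1) to three variables of every block therefore gives an exact partition with $5^{n/4}$ parts.

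Since $\widehat{\mathcal Z}_p\le\widehat{\mathcal Z}_U$, it suffices to prove the lower bound for $\widehat{\mathcal Z}_p$. An exact tree on one block must clamp two variables, and then a third whenever the first two agree. It thus refines a tree whose six leaves have probabilities $(4,4,3,3,2,2)/18$. Their entropy is $H^*>1.75$, whereas $\log5.7<1.741$.

For a subcube $C$ of one block, let $d(C)=\log\big(\widehat{\mathcal Z}_p(F_1,C)/\mathcal Z(F_1,C)\big)\ge0$. There are finitely many trees on one block, and each inexact tree has a leaf with $d>0$. Hence there is a constant $M$ such that, for every tree on one block, the leaf $C$ containing $\mathbf x\sim P$ satisfies

$$
\mathbb E\big[-\log P(C)+M\,d(C)\big]\ge H^*. \tag{12}
$$

Now take a tree on all blocks with $s$ leaves, and let $C=C_1\times\dots\times C_{n/4}$ be the leaf containing $\mathbf x\sim P$. Conditioning on all blocks other than $j$ turns the tree into a tree on block $j$ with leaf $C_j$. The blocks are independent, so (12) holds for each $C_j$. Both $P$ and $\widehat{\mathcal Z}_p$ factorize over blocks. Summing over $j$ and using Jensen's inequality gives

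$$
\frac n4H^*\le H(C)+M\,\mathbb E\log\frac{\widehat{\mathcal Z}_p(F,C)}{\mathcal Z(F,C)}\le\log s+M\log(\text{error}).
$$

For $s\le5.7^{n/4}$, the error is therefore $e^{\Omega(n)}$. □

### 6.5 Proof of Theorem 4.2

Kothari [14, Theorem 2] gives functions $f\colon\{0,1\}^r\to\{0,1\}$ and integers $d\to\infty$ with two properties. The cube has a partition into at most $2^d$ subcubes, each fixing at most $d$ variables, on which $f$ is constant. The least depth of a decision tree for $f$ is $D\ge d^{2-o(1)}$. We use the standard composition with XOR to convert depth into size.

The model has variables $\mathbf x,\mathbf y\in\{0,1\}^r$ and $\mathbf v\in\{0,1\}^{r^3}$, so $n=r^3+2r$. Let $\mu_0,\mu_1$ be the distributions on $\{0,1\}$ with $\mu_0(0)=\mu_1(1)=\frac23$, and set

$$
e^{-F(\mathbf x,\mathbf y,\mathbf v)}=\prod_j\mu_{f(\mathbf x\oplus\mathbf y)}(v_j).
$$

Then $\mathcal Z(F)=4^r$. Each part of the partition for $f$ lifts to at most $2^d$ subcubes on which $f(\mathbf x\oplus\mathbf y)$ is constant, and on these $e^{-F}$ is a product. This gives an exact partition with at most $m=4^d$ parts.

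Consider a clamping tree with $s<2^D$ leaves, and note that $2^D\ge m^{(\log m)^{1-o(1)}}$. Given query access to $\mathbf a\in\{0,1\}^r$, walk down the tree as follows.

- At a node that clamps some $v_j$, or the first variable of a pair $x_i,y_i$ to appear on the path, move to a child with the fewest leaves.
- At a node that clamps the second variable of a pair, query $a_i$ and move so that $x_i\oplus y_i=a_i$.

There are at most $\log_2s<D\le r$ moves of the first kind, and at most as many queries. So the queries cannot always determine $f$, and two inputs with different values of $f$ reach the same leaf $C$. Both values of $f(\mathbf x\oplus\mathbf y)$ occur on $C$, and $C$ fixes fewer than $r$ of the variables $v_j$.

Restrict the maximum over $C$ to two choices of $(\mathbf x,\mathbf y)$, one for each value of $f$. By Jensen's inequality, we can replace the noise of all variables except the free $v_j$ by its mean. This gives

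$$
\log\widehat{\mathcal Z}_0(F,C)\ge\mathbb E\max\{W_0,W_1\}-r\log3,\qquad W_\ell=\sum_{j\text{ free}}\Big(\max_b\{\gamma_j(b)+\log\mu_\ell(b)\}-\mathbb E\gamma\Big).
$$

Both $W_\ell$ have mean zero, so $\mathbb E\max\{W_0,W_1\}=\frac12\mathbb E|W_0-W_1|$. The difference is a sum of at least $r^3-r$ independent copies of a fixed bounded, centered, nonzero variable. Its expected absolute value is therefore $\Omega(r^{3/2})$. The leaf $C$ alone thus contributes

$$
\frac{\widehat{\mathcal Z}_0(F,C)}{\mathcal Z(F)}\ge\exp\big(\Omega(r^{3/2})-r\log12\big)=e^{\Omega(\sqrt n)}
$$

to the error. The same follows for $\widehat{\mathcal Z}_U\ge\widehat{\mathcal Z}_0$. □
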